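# Semidefinite Reformulations with Nonsingular KKT Jacobians for Symmetric and Polyhedral Spectral Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewriting a conic program as a semidefinite program usually makes its Karush–Kuhn–Tucker (KKT) system singular. We show that this can be avoided exactly for every pointed polyhedral spectral cone. This class contains all symmetric cones and all pointed polyhedral cones, and the result extends to the Ky Fan norm cones. The reformulation adds a fixed, generally nonconvex, quadratic penalty and changes neither the local minimizers nor the KKT points. A local minimizer is strongly regular if and only if, for all small penalty weights, Clarke's generalized Jacobian of the reformulated KKT system is nonsingular. The size may be exponential in general, but it is linear in the dimension for symmetric cones, including the exceptional one. We then consider arbitrary exact $C^2$ reformulations over symmetric cones that create no spurious local minimizers. None preserves strong regularity for sums of squares of degree at least four, or for sparse semidefinite cones whose pattern is not a disjoint union of cliques. Convex ones can do so only for cones of Jordan subalgebras. An application to Newton and SQP-type methods is given.

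## 1. Introduction

We study the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\in C. \tag{1}$$

Here $X$ and $Y$ are Euclidean spaces, $f$, $h$ and $g:X\to Y$ are $C^2$, and $C\ne\{0\}$ is a pointed closed convex cone in $Y$.

Robinson's strong regularity [1], and the closely related nonsingularity of Clarke's generalized Jacobian of the KKT system, underlie both sensitivity analysis and Newton-type methods for (1). Strong regularity at local minimizers was characterized by Bonnans and Ramírez [2] for second-order cones and by Sun [3] for the semidefinite cone. For symmetric cones, Kong, Tunçel and Xiu [4] treated linear problems, and Wang and Kong [5] gave a sufficient condition for nonsingularity in nonlinear problems. For $C^2$-cone reducible sets, see [6] and the recent theorem of Ma and Sun [7].

All symmetric cones, as well as the norm cones of matrix optimization [8], are linear images of semidefinite cones. One might therefore expect [5] to follow from [3] by rewriting the problem. The usual rewriting, however, destroys the property in question. Suppose that $C=A(K)$, and replace $g(x)\in C$ by $g(x)=Aw$, $w\in K$. Unless $A$ is injective, $w$ is not unique whenever $g(x)\in\operatorname{ri}C$. Adding $\varepsilon\|w\|^2$ to the objective makes $w$ unique, but moves the solutions.

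The theory of conic lifts [9] concerns feasible sets and does not address this loss. Second-order cone programs are compared with particular semidefinite representations in [10, 11], and clique decomposition is shown to create degeneracy in [12]. We are not aware of earlier work on whether the loss can be avoided by another reformulation. We prove the following.

* Every pointed cone defined by finitely many symmetric linear inequalities on the eigenvalues in a Euclidean Jordan algebra, or on the singular values of a matrix, has an exact semidefinite reformulation that preserves strong regularity at local minimizers. It uses a quadratic penalty with a small weight (Theorems 1 and 2).
* The degeneracy of clique decompositions and of Gram matrix representations cannot be removed in this way. No other exact $C^2$ reformulation over a symmetric cone removes it either, unless it creates spurious local minimizers (Theorem 4).
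* Except for cones of Jordan subalgebras, the penalty must be nonconvex and its weight must depend on the problem. For the second-order cone in $\mathbb R^{1+n}$, our reformulation has order $3(n+1)$. This is optimal up to a constant factor, whereas a convex one needs order at least $2^{\lfloor n/2\rfloor}$ (Example 1 and Theorem 4).

Section 2 collects the tools. Section 3 constructs the reformulations, Section 4 proves the obstructions, and Section 5 contains the application.

## 2. Preliminaries

Let $C^*$ be the dual cone, $\Pi_C$ the metric projector, and $L(x,y,z)=f(x)+\langle y,h(x)\rangle-\langle z,g(x)\rangle$. The KKT points of (1) are the zeros of

$$F(x,y,z)=\big(\nabla_xL(x,y,z),\ h(x),\ g(x)-\Pi_C(g(x)-z)\big).$$

We say that *the Jacobian is nonsingular* at a KKT point if every element of Clarke's generalized Jacobian $\partial F$ there is nonsingular. A KKT point $(x^*,y^*,z^*)$ is *strongly regular* if, for small $(a,b_1,b_2)$, the system

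$$\nabla_xL(x,y,z)=a,\qquad h(x)=b_1,\qquad C\ni g(x)+b_2\perp z\in C^* \tag{2}$$

has a unique solution near it, depending Lipschitz continuously on $(a,b_1,b_2)$. If $x^*$ is also a local minimizer, we call it a *regular minimizer*. In that case $\kappa>0$ denotes a local Lipschitz constant of $x(a,b_1,b_2)$ with respect to $a$, uniform in $(b_1,b_2)$. Derivatives without arguments are taken at the reference point.

The next facts are standard (compare [6, Section 5.1] and [13]). We include a proof because $C$ need not be reducible.

**Lemma 1.** *Let $x^*$ be a regular minimizer.*

(i) *Constraint nondegeneracy holds: if $(h')^*\eta=(g')^*\mu$ and $\mu\in\operatorname{span}(C^*\cap g(x^*)^\perp)$, then $(\eta,\mu)=0$.*

(ii) *There is a closed ball $B$ around $x^*$ such that, for small parameters, $x(a,b_1,b_2)$ is the unique minimizer of $f-\langle a,\cdot\rangle$ on $\{x\in B:h(x)=b_1,\ g(x)+b_2\in C\}$.*

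(iii) *For small $b_2$, put $\tilde x=x(0,0,b_2)$. Then $f(x)\ge f(\tilde x)+\|x-\tilde x\|^2/(2\kappa)$ for all $x$ near $\tilde x$ with $h(x)=0$ and $g(x)+b_2\in C$.*

*Proof.* (i) Take $z_0\in\operatorname{ri}(C^*\cap g(x^*)^\perp)$ and a small $\tau>0$. For all sufficiently small $|t|$, the point $(x^*,y^*+t\eta,z^*+\tau z_0+t\mu)$ solves (2) with $a=-\tau(g')^*z_0$ and $b_1=0$, $b_2=0$. Uniqueness gives $(\eta,\mu)=0$.

(ii) By (i), Robinson's constraint qualification holds and the multiplier is unique. Hence local minimizers of perturbed problems that tend to $x^*$ have multipliers tending to $(y^*,z^*)$, so they eventually equal $x(a,b_1,b_2)$. In particular, $x^*$ is the unique minimizer of the unperturbed problem on some ball $B$. By the constraint qualification, the perturbed feasible sets contain points tending to $x^*$. Their minimizers on $B$ therefore exist and tend to $x^*$.

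(iii) For $b_1=0$, the optimal value $m(a)$ in (ii) has the $\kappa$-Lipschitz gradient $-x(a,0,b_2)$. Thus
$$f(x)\ge\langle a,x\rangle+m(a)\ge f(\tilde x)+\langle a,x-\tilde x\rangle-\tfrac\kappa2\|a\|^2.$$
Take $a=(x-\tilde x)/\kappa$. $\square$

### 2.1. Euclidean Jordan Algebras

We follow [14]. Let $\mathbb V$ be a Euclidean Jordan algebra with product $\circ$, unit $e$, the trace inner product and cone of squares $K$. Write $\mathcal L(v)w=v\circ w$, $\mathcal P(v)=2\mathcal L(v)^2-\mathcal L(v^2)$ and $v_+=\Pi_K(v)$. The operators $\mathcal P(v)$ and $\exp\mathcal L(v)$ map $K$ into $K$. A *semidefinite cone of order $N$* is a product of real cones $\mathbb S^{k_i}_+$ with $\sum k_i=N$.

Let $w,s\in K$ be orthogonal. Then $w\circ s=0$. Write $w-s=\sum_j\lambda_jc_j$ in a Jordan frame, and let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues. Subscripts denote Peirce components. By [4, 5],

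$$\begin{aligned}
\mathbb V_0(w)&:=\{v:w\circ v=0\}=\operatorname{span}(K\cap w^\perp)=\mathbb V_{\beta\beta}\oplus\mathbb V_{\beta\gamma}\oplus\mathbb V_{\gamma\gamma},\\
\mathcal T_K(w)&=\mathbb V_0(w)^\perp+(K\cap \mathbb V_0(w)),\\
\mathcal C(w,s)&:=\mathcal T_K(w)\cap s^\perp=\{\Delta:\Delta_{\beta\beta}\in K,\ \Delta_{\beta\gamma}=0,\ \Delta_{\gamma\gamma}=0\},
\end{aligned}\tag{3}$$

where $\mathcal T$ denotes the tangent cone. The pair is *strictly complementary* if $\beta=\emptyset$, that is, if $s\in\operatorname{ri}(K\cap w^\perp)$. By [15], $\Pi_K$ is strongly semismooth and

$$\Pi_K'(w-s;v)=v_{\alpha\alpha}+v_{\alpha\beta}+\sum_{j\in\alpha,\,l\in\gamma}\frac{\lambda_j}{\lambda_j-\lambda_l}v_{jl}+(v_{\beta\beta})_+. \tag{4}$$

### 2.2. The Linear-Quadratic Function

Wang and Kong [5] use the function $\Upsilon_w(s,\Delta)=4\langle s\circ\Delta,w^\dagger\circ\Delta\rangle$, where $w^\dagger$ is the pseudoinverse. It is linear in $s$, and

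$$\Upsilon_w(s,\Delta)=\sum_{j\in\alpha,\,l\in\gamma}\frac{|\lambda_l|}{\lambda_j}\|\Delta_{jl}\|^2\ge0\qquad\text{for }\Delta\in\operatorname{aff}\mathcal C(w,s). \tag{5}$$

The following lemma converts regularity over $C$ into an inequality over a different cone $K$. Perturbing the problem to gain strict complementarity is an idea used in [3, 6].

**Lemma 2.** *Let $x^*$ be a regular minimizer of (1). Let $A:\mathbb V\to Y$ be linear with $A(K)\subset C$, and let $w\in K$ satisfy $Aw=g(x^*)$ and*

$$w\circ A^*\mu=0\ \Longrightarrow\ \mu\in\operatorname{span}(C^*\cap(Aw)^\perp). \tag{6}$$

*Put $s=A^*z^*$. If $h'd=0$, $g'd=A\Delta$ and $\Delta\in\operatorname{aff}\mathcal C(w,s)$, then*
$$\langle d,\nabla^2_{xx}L\,d\rangle+\Upsilon_w(s,\Delta)\ge\|d\|^2/\kappa.$$

*Proof.* We have $s\in K$ and $\langle s,w\rangle=0$. For small $\tau>0$, put $w_\tau=w+\tau\sum_{j\in\beta}c_j$ and $b_2=A(w_\tau-w)$. Then $(x^*,y^*,z^*)$ solves (2) with parameters $(0,0,b_2)$, so $x(0,0,b_2)=x^*$.

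The operator $\mathcal L(w_\tau)$ is invertible on $\mathbb T=\{v:v_{\gamma\gamma}=0\}$. Consider the equations
$$h(x)=0,\qquad g(x)+b_2=A\exp(\mathcal L(v))w_\tau,\qquad (x,v)\in X\times\mathbb T.$$
Their derivative at $(x^*,0)$ is onto, by (6), Lemma 1(i) and the inclusion $\mathbb T^\perp\subset\mathbb V_0(w)$. Let $\dot v\in\mathbb T$ solve $w_\tau\circ\dot v=\Delta$. There is a $C^1$ curve of solutions $(x(t),v(t))$ through $(x^*,0)$ with velocity $(d,\dot v)$. Along it, $g(x(t))+b_2\in C$ and
$$f(x(t))-f(x^*)=\tfrac{t^2}2\langle d,\nabla^2_{xx}L\,d\rangle+\langle s,\exp(\mathcal L(v(t)))w_\tau\rangle+o(t^2).$$

Since $s\circ w_\tau=0$, the second term equals $\frac{t^2}2\langle s\circ\dot v,\Delta\rangle+o(t^2)$. Now $\dot v_{\beta\gamma}=0$, $\dot v_{\gamma\gamma}=0$, and $\dot v_{jl}=2\Delta_{jl}/\lambda_j$ for $j\in\alpha$, $l\in\gamma$. Hence $\langle s\circ\dot v,\Delta\rangle=\Upsilon_w(s,\Delta)$, and Lemma 1(iii) gives the claim. $\square$

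**Proposition 1.** *Let $C=K$ be symmetric, and let $(x^*,y^*,z^*)$ be a KKT point at a local minimizer. The following are equivalent.*

(a) *Constraint nondegeneracy holds, and $\langle d,\nabla_{xx}^2L\,d\rangle+\Upsilon_{g(x^*)}(z^*,g'd)>0$ for all $d\ne0$ with $h'd=0$ and $g'd\in\operatorname{aff}\mathcal C(g(x^*),z^*)$.*

(b) *The Jacobian is nonsingular.*

(c) *The point $x^*$ is a regular minimizer.*

*Proof.* The implication (a)⇒(b) is [5, Theorem 2], and (b)⇒(c) follows from Clarke's implicit function theorem [16]. For (c)⇒(a), apply Lemma 1(i) and Lemma 2 with $A=I$. $\square$

For the semidefinite cone, this equivalence is due to Sun [3].

## 3. Stable Lifts and Nonsingularity

**Definition 1.** A *stable lift* of $C$ over a symmetric cone $K\subset\mathbb V$ consists of a linear map $A:\mathbb V\to Y$ and a quadratic form $\psi(w)=\frac12\langle w,Hw\rangle$, with $H$ self-adjoint, such that:

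* **(L1)** $A(K)=C$, $\psi\ge0$ on $K$, and each $u\in C$ has a preimage $S(u)\in K$ with $\psi(S(u))=0$;
* **(L2)** $H+A^*A$ is positive definite;
* **(L3)** condition (6) holds at $w=S(u)$ for every $u\in C$.

The point $S(u)$ minimizes the strongly convex function $\psi(w)+\frac12\|Aw-u\|^2$ on $K$. It is therefore unique and Lipschitz in $u$. If $\psi$ is positive definite on $\ker A$, then (L2) holds for a small positive multiple of $\psi$, by Finsler's lemma.

For $\varepsilon>0$, the lifted problem is

$$\min_{x,w}\ f(x)+\varepsilon\psi(w)\quad\text{s.t.}\quad h(x)=0,\quad Aw-g(x)=0,\quad w\in K. \tag{7}$$

**Theorem 1.** *Given a stable lift of $C$, the following hold for every problem (1) and every $\varepsilon>0$.*

(a) *The map $x\mapsto(x,S(g(x)))$ is a bijection between the local minimizers of (1) and those of (7), and it preserves objective values.*

(b) *The KKT points of (7) are exactly the points $(x,w,y,z,s)$ such that $(x,y,z)$ is a KKT point of (1), $w=S(g(x))$ and $s=A^*z+\varepsilon Hw$.*

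(c) *If $x^*$ is a regular minimizer of (1) and $\varepsilon\kappa\|g'(x^*)\|^2<1$, then the Jacobian of (7) is nonsingular at the corresponding KKT point.*

(d) *If the Jacobian of (7) is nonsingular at a KKT point over a local minimizer $x^*$, then $x^*$ is a regular minimizer of (1).*

*Proof.* (a) By (L2), $\psi$ is strictly convex on each fiber $\{w\in K:Aw=u\}$. So any local minimizer of (7) has $w=S(g(x))$. The claim follows because $S$ is continuous and $\psi\ge0$ on $K$.

(b) It suffices to prove

$$\big[\,C\ni u\perp z\in C^*,\ w=S(u)\,\big]\iff\big[\,Aw=u,\ K\ni w\perp A^*z+\varepsilon Hw\in K\,\big]. \tag{8}$$

Assume the left side. Since $w$ minimizes $\psi$ on $K$, we have $Hw\in K\cap w^\perp$. Also $A^*z\in K\cap w^\perp$, so the right side holds.

Assume the right side. Then $w$ is stationary for $\psi$ on its fiber, so $w=S(u)$. Hence $\langle Hw,w\rangle=0$ and $\langle z,u\rangle=0$. For $u'\in C$ and $t>0$, put $w_t=S(u+tu')=w+O(t)$. From $\psi(w_t)=\psi(w)=0$ we get $\langle Hw,w_t-w\rangle=O(t^2)$. Therefore
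$$0\le\langle A^*z+\varepsilon Hw,w_t-w\rangle=t\langle z,u'\rangle+O(t^2),$$
which proves $z\in C^*$.

(c) We verify Proposition 1(a) for (7). Constraint nondegeneracy follows from (L3) and Lemma 1(i).

Both $A^*z^*$ and $Hw$ lie in $K\cap w^\perp$, so $\mathcal C(w,s)=\mathcal C(w,A^*z^*)\cap\mathcal C(w,Hw)$. By linearity and (5), $\Upsilon_w(s,\Delta)\ge\Upsilon_w(A^*z^*,\Delta)$ on $\operatorname{aff}\mathcal C(w,s)$. Let $(d,\Delta)\ne0$ satisfy $h'd=0$, $g'd=A\Delta$ and $\Delta\in\operatorname{aff}\mathcal C(w,s)$. Lemma 2 gives

$$\begin{aligned}
&\langle d,\nabla_{xx}^2L\,d\rangle+\varepsilon\langle\Delta,H\Delta\rangle+\Upsilon_w(s,\Delta)\\
&\qquad\ge\big(\|d\|^2/\kappa-\varepsilon\|g'd\|^2\big)+\varepsilon\langle\Delta,(H+A^*A)\Delta\rangle>0.
\end{aligned}$$

(d) By Proposition 1, the KKT point of (7) is strongly regular. By (8), the solutions of (2) correspond bijectively to those of the KKT system of (7) with tilt $(a,0)$ and constraints $h(x)=b_1$, $Aw-g(x)=b_2$. The correspondence is given by $w=S(g(x)+b_2)$, so it is continuous in both directions. Local existence, uniqueness and Lipschitz dependence therefore pass to (2). $\square$

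### 3.1. Lifts from Projection Circuits

Call a map on $Y$ *computable* if it has the form $u\mapsto B_{m+1}(u,P_1,\dots,P_m)$, where

$$P_i=\big(B_i(u,P_1,\dots,P_{i-1})\big)_+\in\mathbb S^{k_i},\qquad i=1,\dots,m, \tag{9}$$

and all $B_i$ are linear. Each step in (9) is a *gate* of order $k_i$. Compositions, tuples and linear combinations of computable maps are computable. So is the minimum of finitely many computable scalars.

Encoding scalar gates by complementarity constraints or penalties is familiar from neural networks [17, 18]. Here the penalty must also be positive definite on $\ker A$.

**Lemma 3.** *Let $K_0$ be a semidefinite cone, and let $A_0$ be linear with $A_0(K_0)\subset C$. Let $S_0$ be computable, with gates of orders $k_1,\dots,k_m$. Suppose that for each $u\in C$:*

* *$S_0(u)\in K_0$ and $A_0S_0(u)=u$;*
* *there is $z_0\in Y$ such that $A_0^*z_0$ is strictly complementary to $S_0(u)$.*

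*Then $C$ has a stable lift over $K=K_0\times\prod_i(\mathbb S^{k_i}_+\times\mathbb S_+^{k_i})$.*

*Proof.* For $w=(w_0,P_1,N_1,\dots,P_m,N_m)$, put $Aw=u=A_0w_0$ and

$$\begin{aligned}
\psi_i(w)&=\|P_i-N_i-B_i(u,P_1,\dots,P_{i-1})\|^2+2\langle P_i,N_i\rangle\qquad(i\le m),\\
\psi_{m+1}(w)&=\|w_0-B_{m+1}(u,P_1,\dots,P_m)\|^2.
\end{aligned}$$

These forms are nonnegative on $K$. They all vanish when $P_i$ and $N_i$ are the positive and negative parts of the gate inputs and $w_0=S_0(u)$. So $\psi=\sum\theta_i\psi_i$ satisfies (L1) for any weights $\theta_i>0$.

Let $n_i=\|P_i\|^2+\|N_i\|^2$ for $i\le m$, and let $n_{m+1}=\|w_0\|^2$. The term $\langle P_i,N_i\rangle$ cancels when $\psi_i$ is expanded. Hence, for some constant $c>0$,
$$\psi_i\ge\tfrac12n_i-c\sum_{j<i}n_j\qquad\text{on }\ker A.$$
If the weights decrease fast enough, $\psi$ is positive definite on $\ker A$. Rescaling gives (L2).

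Finally, suppose that $S(u)\circ A^*\mu=0$, that is, $S_0(u)\circ A_0^*\mu=0$. Strict complementarity gives $A_0^*(z_0+t\mu)\in K_0\cap S_0(u)^\perp$ for small $|t|$. Since $A_0(K_0)=C$, this means $z_0+t\mu\in C^*\cap u^\perp$, and (L3) follows. $\square$

We call $C$ a *retract* of $\widehat C$ if there are linear maps $\iota$ and $R$ with $\iota(C)\subset\widehat C$, $R(\widehat C)\subset C$ and $R\iota=I$.

**Lemma 4.** *If $\widehat C$ has a stable lift over $K$, then so does every retract $C$ of $\widehat C$.*

*Proof.* Given $(\widehat A,\widehat\psi)$, put $A=R\widehat A$, $S=\widehat S\iota$ and $\psi(w)=\widehat\psi(w)+\frac12\|\widehat Aw-\iota Aw\|^2$. Then (L1) holds, and $\psi$ is positive definite on $\ker A$. If $S(u)\circ A^*\mu=0$, then $R^*\mu\in\operatorname{span}(\widehat C^*\cap(\iota u)^\perp)$. Applying $\iota^*$ gives (L3). $\square$

**Example 1.** Let $C=\{(t,Z):t\ge\|Z\|_*\}$ be the nuclear norm cone, where $Z\in\mathbb R^{m\times n}$. Write $\widehat Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$, and set

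$$A_0W=\big(\tfrac12\operatorname{tr}W,\ W_{12}\big),\qquad S_0(t,Z)=2\widehat Z_++\frac{2(t-\operatorname{tr}\widehat Z_+)}{m+n}I.$$

Since $\operatorname{tr}\widehat Z_+=\|Z\|_*$, Lemma 3 applies with one gate. Take $z_0=0$ if $t>\|Z\|_*$. Otherwise take $z_0=(1,-UV^T)$, where $Z=U\Sigma V^T$ is a compact singular value decomposition. Thus $C$ has a stable lift over $(\mathbb S_+^{m+n})^3$. The case $m=1$ is the second-order cone.

### 3.2. Polyhedral Spectral Cones

Let $\mathbb U$ be a Euclidean Jordan algebra of rank $r$. Its simple ideals divide $\{1,\dots,r\}$ into blocks, and we list Jordan frames $c=(c_1,\dots,c_r)$ accordingly. Let $\mathfrak S$ be the group of permutations within blocks. Let $D\subset\mathbb R^r$ be the cone of vectors that are nonincreasing on each block, and let $\lambda(u)\in D$ be the eigenvalue vector of $u$. Write $q\cdot c=\sum q_jc_j$.

A *polyhedral spectral cone* is a set $C=\{u:\lambda(u)\in Q\}$, where $Q$ is an $\mathfrak S$-invariant polyhedral cone. We always assume that $Q$ is pointed. The choice $Q=\mathbb R^r_+$ gives all symmetric cones, and $\mathbb U=\mathbb R^r$ gives all pointed polyhedral cones.

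For real symmetric matrices, the construction in the next lemma is that of Sanyal and Saunderson [19].

**Lemma 5.** *There are a linear map $M:\mathbb U\to\mathbb S^N$ and nonzero vectors $\omega_1,\dots,\omega_N$ generating $Q$ such that:*

(i) *the list $(\omega_i)$ is $\mathfrak S$-invariant up to order;*

(ii) *for each frame $c$, there is an orthonormal basis in which $M(q\cdot c)=\operatorname{diag}(\langle\omega_i,q\rangle)$ for all $q$.*

*Any $M$ satisfying (i) and (ii) also satisfies, for every function $\varphi:\mathbb R\to\mathbb R$,*

$$M^*\varphi(M(q\cdot c))=\Big(\sum_i\varphi(\langle\omega_i,q\rangle)\,\omega_i\Big)\cdot c. \tag{10}$$

*Proof.* Call a list *realizable* if (i) and (ii) hold for some $M$. Realizable lists are closed under scaling, under concatenation (use $M\oplus M'$), and under forming all pairwise sums (use $M\otimes I+I\otimes M'$).

Fix a simple ideal of rank $\rho$, and let $\chi_k$ be the indicator vector of the first $k$ indices of its block. There is a realizable list that contains $\chi_k$ and lies in $\operatorname{conv}(\mathfrak S\chi_k)$:

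* For $k=\rho$, $1$ and $\rho-1$, use $\operatorname{tr}z$, $\mathcal L(z)$ and $(\operatorname{tr}z)I-\mathcal L(z)$ on that ideal, respectively. This covers all cases with $\rho\le3$.
* If $\rho>3$, the ideal consists of the Hermitian matrices over an associative division algebra of real dimension $\delta\in\{1,2,4\}$. It acts on $\mathbb R^{\delta\rho}$ with each eigenvalue repeated $\delta$ times. Use $1/\delta$ times the $\delta k$-th additive compound of this action. The resulting vectors have entries in $[0,1]$ that sum to $k$.

Every $q\in D$ is a linear combination of the vectors $\chi_k$ of the various blocks, with nonnegative coefficients when $k<\rho$. The support function of $\operatorname{conv}(\mathfrak Sq)$ is additive in $q\in D$, by the rearrangement inequality. So some realizable list contains $q$ and lies in $\operatorname{conv}(\mathfrak Sq)$. Concatenate these lists over finitely many nonzero generators of $Q\cap D$. The resulting vectors generate $Q$, and they are nonzero because $Q$ is pointed.

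To prove (10), we may assume that $\varphi=\Phi'$ for a polynomial $\Phi$. Then $\operatorname{tr}\Phi(M(z))=\Theta(\lambda(z))$, where $\Theta(q)=\sum_i\Phi(\langle\omega_i,q\rangle)$. By (i), $\Theta$ is a polynomial in the power sums of the blocks. Since $\nabla\operatorname{tr}z^k=kz^{k-1}$ in each ideal, the gradient of $\Theta(\lambda(z))$ at $q\cdot c$ is $\nabla\Theta(q)\cdot c$. Comparing gradients gives (10). $\square$

**Lemma 6.** *In a simple ideal of rank $\rho$, the following functions of $u=\lambda(u)\cdot c$ are computable: $u_+$, each eigenvalue $\lambda_k$, and $y_k=(\lambda_k-\lambda_{k+1})\,\chi_k\cdot c$ for $k<\rho$.*

*Proof.* Since $\mathcal L(u)c_j=\lambda_jc_j$, we have $u_+=\mathcal L(u)_+e$.

Suppose that $\lambda_1,\dots,\lambda_{k-1}$ are computable. Then so is
$$\sigma(t)=\operatorname{tr}(u-te)_+-\sum_{j<k}(\lambda_j-t)_+=\sum_{j\ge k}(\lambda_j-t)_+$$
for any computable scalar $t$. Let $t_\rho$ be the mean of $\lambda_k,\dots,\lambda_\rho$, which is computable from the trace. Define
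$$t_i=t_{i+1}+\frac{\sigma(t_{i+1})}{i-k+1},\qquad i=\rho-1,\dots,k.$$
If $\lambda_{i+1}\le t_{i+1}\le\lambda_k$, then $t_i$ is the mean of $\max(\lambda_j,t_{i+1})$ over $k\le j\le i$. Hence $\lambda_i\le t_i\le\lambda_k$. By induction, $t_k=\lambda_k$.

Finally, $y_k=(u-\lambda_{k+1}e)_+-(u-\lambda_ke)_+$. $\square$

**Theorem 2.** *Every pointed polyhedral spectral cone has a stable lift over a semidefinite cone. Moreover:*

(a) *A pointed polyhedral cone has a stable lift over an orthant.*

(b) *A symmetric cone of dimension $n$ has a stable lift over a semidefinite cone of order $O(n)$, with an absolute constant.*

(c) *Let $m\le n$, and let $Q\subset\mathbb R^k\times\mathbb R^m$ be a pointed polyhedral cone invariant under signed permutations of the last $m$ coordinates. Let $\sigma(Z)$ be the vector of singular values of $Z\in\mathbb R^{m\times n}$. Then $\{(\tau,Z):(\tau,\sigma(Z))\in Q\}$ has a stable lift over a semidefinite cone. This includes the epigraph of every Ky Fan norm.*

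*Proof.* We apply Lemma 3 with $K_0=\mathbb S^N_+$ and $A_0=M^*$. If $u=\lambda(u)\cdot c\notin C$, choose $\xi\in Q^*$ with $\langle\xi,\lambda(u)\rangle<0$. Then $M(\xi\cdot c)\succeq0$ and $\langle\xi\cdot c,u\rangle<0$, so $u\notin A_0(K_0)$. Thus $A_0(K_0)\subset C$. It remains to construct $S_0$.

*Step 1: Decomposing the eigenvalue vector.* List the nonzero faces $G_1,G_2,\dots$ of $Q\cap D$ by nonincreasing dimension, and fix $p_j\in\operatorname{ri}G_j$. For $\lambda\in Q\cap D$, define successively
$$t_j=\max\Big\{t\ge0:\ \lambda-\sum_{i<j}t_ip_i-tp_j\in Q\cap D\Big\}.$$
Each $t_j$ is a minimum of finitely many linear functions of the current remainder, so it is computable.

By induction, the remainder before step $j$ is zero or lies in $\operatorname{ri}G_i$ for some $i\ge j$. Indeed, if $i>j$, then $p_j\notin G_i$ and $t_j=0$. If $i=j$, then $t_j>0$ and the remainder moves to a proper face of $G_j$. Hence

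$$\lambda=\sum_jt_jp_j,\qquad\text{and}\qquad t_j>0\ \text{ if }\lambda\in\operatorname{ri}G_j. \tag{11}$$

*Step 2: Lifting the vectors $p_j$.* Let $Q_j$ be the smallest face of $Q$ containing $p_j$. Write $p_j=\sum_is_i\omega_i$, with $s_i>0$ if $\omega_i\in Q_j$ and $s_i=0$ otherwise.

Let $\pi_j$ be the average over the stabilizer of $p_j$ in $\mathfrak S$. It is an orthogonal projector. Group the indices $i$ into classes according to the value of $\pi_j\omega_i$. The sublist of each class is invariant under the stabilizer, so its mean is that common value. Since $Q_j$ is a face invariant under the stabilizer, $\omega_i\in Q_j$ if and only if $\pi_j\omega_i\in Q_j$. Therefore, averaging the $s_i$ within classes changes neither their support nor the sum $\sum s_i\omega_i=p_j$.

Choose a generic $\eta_j$ in the range of $\pi_j$, so that $\langle\omega_i,\eta_j\rangle$ determines the class of $i$. Then there is a function $\varphi_j$, nonnegative at these finitely many numbers, such that

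$$\sum_i\varphi_j(\langle\omega_i,\eta_j\rangle)\,\omega_i=p_j,\qquad\varphi_j(\langle\omega_i,\eta_j\rangle)>0\iff\omega_i\in Q_j. \tag{12}$$

For $u=\lambda(u)\cdot c\in C$, with $t_j=t_j(\lambda(u))$, define
$$S_0(u)=\sum_jt_j\,\varphi_j\big(M(\eta_j\cdot c)\big)\succeq0.$$
By (10)–(12), $A_0S_0(u)=u$.

*Step 3: Computability.* The range of $\pi_j$ is spanned by the indicator vectors of the blocks and by those $\chi_k$ for which $\delta:=(p_j)_k-(p_j)_{k+1}>0$. For such a $k$, (11) gives $\lambda_k-\lambda_{k+1}\ge t_j\delta$. In the relevant ideal, therefore,
$$t_j\,\chi_k\cdot c=t_je-(t_je-y_k/\delta)_+.$$
By Lemma 6, $t_j\eta_j\cdot c$ is computable.

On a finite set, $\varphi_j$ agrees with a finite sum $\sum_la_l(\,\cdot-\tau_l)_+$. Thus
$$t_j\varphi_j(M(\eta_j\cdot c))=\sum_la_l\big(M(t_j\eta_j\cdot c)-\tau_lt_jI\big)_+.$$
So $S_0$ is the restriction to $C$ of a computable map. In particular, it does not depend on the choice of frame.

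*Step 4: Strict complementarity.* Let $Q_u$ be the smallest face of $Q$ containing $\lambda(u)$. If $t_j>0$, then $Q_j\subset Q_u$. Equality holds when $\lambda(u)\in\operatorname{ri}G_j$. In the basis of Lemma 5(ii), $S_0(u)$ is diagonal, and by (11) and (12) its $i$-th entry is positive exactly when $\omega_i\in Q_u$. This also holds for $u=0$, because no $\omega_i$ vanishes.

Choose $\xi\in Q^*$ exposing $Q_u$. Then $M(\xi\cdot c)\succeq 0$ is diagonal, with positive entries exactly at the remaining indices. So $z_0=\xi\cdot c$ meets the requirement of Lemma 3, and the first assertion is proved.

(a) For $\mathbb U=\mathbb R^r$, all matrices above are diagonal in one fixed basis. We can take $K_0=\mathbb R^N_+$ and split every gate into scalar gates.

(b) Products of stable lifts are stable lifts, so we may assume that the algebra is simple. If its rank is at most three, use $M=\mathcal L$. There are then at most seven faces $G_j$ and six distinct vectors $\omega_i$. The number of gates is bounded by an absolute constant, and each has order at most $n$.

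If the rank $\rho$ exceeds three, the real representation $\iota$ used in Lemma 5 and the map $R=\iota^*/\delta$ make the cone a retract of $\mathbb S^{\delta\rho}_+$. The latter has the trivial stable lift $A=I$, $\psi=0$. Apply Lemma 4.

(c) Denote the cone by $C$. It is convex by Ky Fan's inequalities. Let $\widehat Q$ be generated by the vectors $(\tau,q,-q,0)$ with $(\tau,q)\in Q$, together with all permutations of their last $m+n$ coordinates. It is polyhedral. It is pointed because, by sign invariance, some linear function of $\tau$ is positive on $Q\setminus\{0\}$.

The corresponding spectral cone $\widehat C\subset\mathbb R^k\times\mathbb S^{m+n}$ is generated by the pairs $(\tau,U)$ such that $U$ is orthogonally similar to $\widehat Z$ for some $(\tau,Z)\in C$. Put $\iota(\tau,Z)=(\tau,\widehat Z)$, $R(\tau,U)=(\tau,U_{12})$ and $J=\operatorname{diag}(I_m,-I_n)$. For such a generator,
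$$\widehat{U_{12}}=\tfrac12(U-JUJ)$$
is the mean of two matrices with the spectrum of $\widehat Z$. Hence $\sigma(U_{12})$ is weakly majorized by $\sigma(Z)$, and $R(\tau,U)\in C$. So $C$ is a retract of $\widehat C$, and Lemma 4 applies. $\square$

## 4. Necessary Conditions

We now allow any smooth way of rewriting the constraint. A *reformulation* of $C$ over a symmetric cone $K\subset\mathbb V$ consists of $C^2$ maps $\Psi,\Lambda,G$ of $u\in Y$ and finitely many auxiliary variables $v$. The problem

$$\min_v\ \Psi(u,v)\quad\text{s.t.}\quad\Lambda(u,v)=0,\quad G(u,v)\in K \tag{13}$$

must have minimum $0$ for $u\in C$ and be infeasible for $u\notin C$. The problem of minimizing $f(u)$ on $C$ becomes that of minimizing $f(u)+\Psi(u,v)$ under the constraints in (13).

**Definition 2.** A reformulation *passes the vertex test* if some solution $\bar v$ of (13) at $u=0$ has the following properties.

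* **(T1)** For $f=\frac12\|u\|^2$, the point $(0,\bar v)$ is a regular minimizer of the reformulated problem.
* **(T2)** For every quadratic form $f$, the point $(0,\bar v)$ is a local minimizer of the reformulated problem only if $0$ is a local minimizer of $f$ on $C$.

It is *convex* if $\Psi$ is convex and $\Lambda,G$ are affine. It is *weight-free* if (T1) also holds, with the same $\bar v$, for $f=\frac\theta2\|u\|^2$ and arbitrarily small $\theta>0$.

The origin is a regular minimizer of $\frac12\|u\|^2$ on every $C$. So (T1) asks that regularity be preserved for a single problem. Condition (T2) is a weak form of the absence of spurious local minimizers, a property studied for smooth parametrizations in [20]. By Theorem 1, every stable lift passes the test with $\Psi=\psi/2$.

**Theorem 3.** *Suppose that a reformulation of $C$ over $K$ passes the vertex test. Then there are a face $K_\beta$ of $K$, a linear map $A$ with $A(K_\beta)=C$, and a Lipschitz map $S:C\to K_\beta$ with $AS(u)=u$. If the reformulation is convex or weight-free, then $S$ can be taken linear.*

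*Proof.* Let $(\bar y,s)$ be the multiplier in (T1), and let $w=G(0,\bar v)$. For directions $d=(d_u,d_v)$, put

$$\begin{aligned}
\mathcal A&=\{d:\Lambda'd=0,\ G'd\in\operatorname{aff}\mathcal C(w,s)\},\qquad\mathcal D=\{d\in\mathcal A:(G'd)_{\beta\beta}\in K\},\\
q(d)&=\big\langle d,\nabla^2(\Psi+\langle\bar y,\Lambda\rangle-\langle s,G\rangle)d\big\rangle+\Upsilon_w(s,G'd).
\end{aligned}$$

By Proposition 1, the constraints are nondegenerate and $q(d)+\|d_u\|^2$ is positive definite on $\mathcal A$. So, for $p\in Y$, the function
$$J_p(d)=\tfrac12q(d)+\tfrac12\|d_u-p\|^2$$
has a unique minimizer $d(p)$ on $\mathcal D$. This minimizer is Lipschitz and positively homogeneous in $p$.

For small $p$, let $(u(p),v(p))$ be the minimizer of $\Psi+\frac12\|u-p\|^2$ provided by Lemma 1(ii), and let $m(p)$ be its value. The difference quotients of the KKT points along $tp$, $t\downarrow0$, are bounded. Any cluster point $(d,\dot y,\dot s)$ solves the linearized KKT system, in which $\Delta=G'd$ satisfies $\Delta=\Pi_K'(w-s;\Delta-\dot s)$. By (4), this gives $d\in\mathcal D$ and
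$$\dot s_{\alpha\alpha}=0,\quad \dot s_{\alpha\beta}=0,\quad\dot s_{jl}=-\frac{|\lambda_l|}{\lambda_j}\Delta_{jl}\ \ (j\in\alpha,\ l\in\gamma),\quad K\ni\dot s_{\beta\beta}\perp\Delta_{\beta\beta}.$$
The linearized stationarity equation then yields
$$\langle\nabla J_p(d),d'-d\rangle=\langle\dot s_{\beta\beta},(G'd')_{\beta\beta}\rangle\ge0\qquad\text{for all }d'\in\mathcal D.$$
Hence $d=d(p)$.

We have $m(0)=0$ and $\nabla m(p)=p-u(p)$. Optimality on the cone $\mathcal D$ gives $q(d)=\langle p-d_u,d_u\rangle$ at $d=d(p)$. Therefore

$$m(tp)=\tfrac{t^2}2\langle p-d(p)_u,p\rangle+o(t^2)=t^2J_p(d(p))+o(t^2). \tag{14}$$

Since $m\ge0$, every $J_p$ is nonnegative on $\mathcal D$. Taking $p=d_u$ shows that $q\ge0$ on $\mathcal D$.

Now let $p\in C$ be a unit vector. The form $\operatorname{dist}(u,\mathbb Rp)^2-\|u\|^2/k$ is negative at $p$. By (T2), there are feasible points $(u_k,v_k)\to(0,\bar v)$ with
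$$\Psi(u_k,v_k)+\operatorname{dist}(u_k,\mathbb Rp)^2<t_k^2/k,\qquad t_k=\|u_k\|>0.$$
Since $u_k\in C$ and $-p\notin C$, we have $u_k/t_k\to p$. Thus $m(t_kp)=o(t_k^2)$, and (14) gives

$$d(p)_u=p\quad\text{and}\quad q(d(p))=0\qquad\text{for all }p\in C. \tag{15}$$

By nondegeneracy, each $d\in\mathcal D$ is tangent to the feasible set, so $d_u\in C$. Also by nondegeneracy, $d\mapsto(G'd)_{\beta\beta}$ maps $\mathcal A$ onto $\mathbb V_{\beta\beta}$. Its kernel is a subspace contained in $\mathcal D$, so $d_u=0$ on it because $C$ is pointed. Hence $d_u=A((G'd)_{\beta\beta})$ on $\mathcal A$ for a linear map $A$. Take $K_\beta=K\cap\mathbb V_{\beta\beta}$ and $S(p)=(G'd(p))_{\beta\beta}$.

In the convex case, $q\ge0$ on $\mathcal A$ by (5). In the weight-free case, the multiplier does not depend on $\theta$, and the same conclusion follows from Proposition 1 as $\theta\downarrow0$. The zero set of $q$ in $\mathcal A$ is then a subspace on which $d\mapsto d_u$ is injective. By (15), $d(p)$ is linear on $C$. $\square$

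The existence of a Lipschitz right inverse restricts the geometry of $C$.

**Lemma 7.** *Let $C=A(K)$ with $K$ symmetric, and let $S:C\to K$ be Lipschitz with $AS(u)=u$. Fix $u\in C$ and $z\in C^*\cap u^\perp$. Let $\mu$ be a linear combination of limits of vectors $\mu_k\in\operatorname{span}(C^*\cap u_k^\perp)$, where $C\ni u_k\to u$. If $\mu$ vanishes on $C\cap z^\perp$, then it vanishes on $\mathcal T_C(u)\cap z^\perp$.*

*Proof.* Let $w=S(u)$. We have $S(u_k)\circ A^*\mu_k=0$, so $A^*\mu\in\mathbb V_0(w)$ by continuity. Also $A^*z\in\mathbb V_0(w)$.

Let $p\in\mathcal T_C(u)\cap z^\perp$. Since $S$ is Lipschitz, $p=A\Delta$ for some $\Delta\in\mathcal T_K(w)$. By (3), $\Delta=\Delta_1+\Delta_0$ with $\Delta_1\perp\mathbb V_0(w)$ and $\Delta_0\in K$. Thus $A\Delta_0\in C\cap z^\perp$, and $\langle\mu,p\rangle=\langle\mu,A\Delta_0\rangle=0$. $\square$

For a graph $\Gamma$ on $n$ vertices, let $Y_\Gamma\subset\mathbb S^n$ consist of the matrices whose off-diagonal entries vanish outside the edges. The *sparse cone* is $Y_\Gamma\cap\mathbb S_+^n$. The *completable cone* is the orthogonal projection of $\mathbb S^n_+$ onto $Y_\Gamma$.

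**Theorem 4.** *Suppose that a reformulation of $C$ over a symmetric cone $K\subset\mathbb V$ passes the vertex test.*

(a) *If $C$ is the sparse or the completable cone of $\Gamma$, then $\Gamma$ is a disjoint union of cliques.*

(b) *For $d\ge2$ and $n\ge1$, the cone $C$ is not the cone of sums of squares of degree at most $2d$ in $n$ variables.*

(c) *If $K$ is an orthant, then $C$ is polyhedral. If $C$ is the second-order cone in $\mathbb R^{1+n}$ and $K$ is semidefinite, then $K$ has order at least $n/2$.*

(d) *If the reformulation is convex or weight-free, then $C$ is linearly isomorphic to the cone of squares of a Jordan subalgebra of $\mathbb V$. If, in addition, $K$ is semidefinite, then $C$ is not the exceptional cone, and the second-order cone in $\mathbb R^{1+n}$ requires a block of order at least $2^{\lfloor n/2\rfloor}$.*

*Proof.* Faces of symmetric cones are symmetric, so Theorem 3 allows us to use Lemma 7. In (a) and (b), we identify $z$ and $\mu$ with linear functionals.

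(a) Otherwise, we may assume that $12$ and $13$ are edges and $23$ is not. Let $e_i$ denote the standard basis vectors.

For the sparse cone, put $u_t=(e_1+te_3)(e_1+te_3)^T$, $u=u_0$, $z(U)=U_{22}$ and $\mu(U)=U_{12}$. For $a\perp e_1+te_3$, the functional $a^TUa$ lies in $C^*\cap u_t^\perp$. By polarization, the span of these functionals contains $e_2^TU(e_3-te_1)=-tU_{12}$. Also, $\mu$ vanishes on $C\cap z^\perp$. But the curve $(e_1+te_2)(e_1+te_2)^T$ has a tangent $p$ at $u$ with $p_{22}=0$ and $p_{12}=1$. This contradicts Lemma 7.

For the completable cone, let $u_t^\pm$ be the projection of $aa^T$ with $a=te_1+e_2\pm e_3$. Then $u_0^+=u_0^-=:u$. The functionals $b^TUb$ with $b=e_1-te_2$ and with $b=e_1\mp te_3$ lie in $C^*\cap(u_t^\pm)^\perp$. Their difference, divided by $-2t$, tends to $U_{12}\mp U_{13}$. So Lemma 7 applies with $\mu(U)=U_{12}$ and $z(U)=U_{11}$. The tangent $p$ of $u_t^+$ at $t=0$ has $p_{11}=0$ and $p_{12}=1$, again a contradiction.

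(b) Put $u_t=(x_1^2-t^2)^2$, $u=u_0$, $z(p)=p(0)$ and $\mu(p)=\partial_1p(0)$. Evaluation at $\pm te_1$ lies in $C^*\cap u_t^\perp$, so $\mu$ is a limit of the required kind. It vanishes on $C\cap z^\perp$. The closed convex cone $\mathcal T_C(u)$ contains $-x_1^2$ and $(x_1+t)^2$. It therefore contains $2tx_1+t^2$, and hence $x_1$. Since $z(x_1)=0$ and $\mu(x_1)=1$, this contradicts Lemma 7.

(c) The first claim follows from $C=A(K_\beta)$. For the second, $C^*=\{z:A^*z\in K_\beta\}$ yields a linear matrix inequality describing the unit ball of $\mathbb R^n$. Every such inequality has order at least $n/2$, by Kummer [21, Theorem 2.1].

(d) By Theorem 3, $C$ is a retract of a face of $K$. The rest is a finite-dimensional version of the argument of Effros and Størmer [22]. Work in $\operatorname{span}C$, and choose a face $K'$ of least rank of which $C$ is a retract, with maps $S$ and $A$. Let $e$ be the unit of the subalgebra spanned by $K'$.

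Take $u_0\in\operatorname{int}C$ and $z_0\in\operatorname{int}C^*$. Then $Su_0\in\operatorname{ri}K'$, since otherwise $S(C)$ would lie in a smaller face. Likewise $b=A^*z_0\in\operatorname{ri}K'$. Otherwise $A=A\mathcal P(c)$ for an idempotent $c$ of smaller rank, and we could replace $S$ by $\mathcal P(c)S$. After applying an automorphism of $K'$, we may assume that $Su_0=e$.

The projection $R=SA$ preserves $K'$ and satisfies $Re=e$ and $R^*b=b$. If $x=Rx=\sum\lambda_jc_j$, then
$$R(x^2)-x^2=\sum_j\mathcal P(\lambda_je-x)\,Rc_j\in K'.$$
This element is orthogonal to $b$, so it is zero. Thus the range of $R$ is a Jordan subalgebra, and its cone of squares is $S(C)$.

Isomorphic symmetric cones have isomorphic algebras, and the exceptional algebra has no faithful matrix representation [14]. For $n\ge2$, the algebra of the second-order cone is simple, so it embeds in a single block $\mathbb S^k$. This gives $n$ anticommuting involutions on a subspace of $\mathbb R^k$. The ordered products formed from $2\lfloor n/2\rfloor$ of them are linearly independent, so $k^2\ge4^{\lfloor n/2\rfloor}$. $\square$

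If $\Gamma$ is a disjoint union of cliques, both cones in (a) are semidefinite. So (a) determines exactly which sparsity patterns admit stable lifts. Similarly, Theorems 2(a) and 4(c) show that a pointed cone has a stable lift over an orthant if and only if it is polyhedral.

## 5. Application

For the cones of Theorem 2, fast local methods need only projections onto semidefinite cones, or quadratic programs over them.

**Theorem 5.** *Let $C$ be one of the cones in Theorem 2, with a stable lift over a semidefinite cone. Suppose that $f,h,g$ have locally Lipschitz second derivatives, that $x^*$ is a regular minimizer of (1), and that $0<\varepsilon$ and $\varepsilon\kappa\|g'(x^*)\|^2<1$. When started sufficiently near the corresponding KKT point of (7), each of the following methods is well defined and converges to it Q-quadratically:*

(a) *the semismooth Newton method for the KKT system of (7), with arbitrary elements of Clarke's generalized Jacobian;*

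(b) *the SQP-type method for (7) with exact Hessians, taking at each step the locally unique KKT point of the subproblem.*

*In (b), the components $(x^k,y^k,z^k)$ are iterates of the exact-Hessian SQP-type method for (1).*

*Proof.* The KKT map of (7) is strongly semismooth, and its Jacobian is nonsingular by Theorem 1(c). So (a) follows from the theorem of Qi and Sun [23]. By Proposition 1, the KKT point is strongly regular, so (b) follows from Josephy's convergence theorem for Newton's method for generalized equations [24]. Since $\psi$ is quadratic and $A$ is linear, each subproblem for (7) is the lift of the corresponding subproblem for (1). Theorem 1(b) gives the last claim. $\square$

Although $\psi$ is nonconvex, the lift can keep a problem convex. If $h$ and $g$ are affine and $f-\frac\varepsilon2\|g\|^2$ is convex, then (L2) makes the objective of (7) convex on its feasible set. In particular,
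$$\Pi_C(p)=A\,\operatorname*{argmin}_{w\in K}\Big\{\psi(w)+\tfrac12\|Aw-p\|^2\Big\}.$$
So the projection onto each of these cones is a linear image of the solution of a strongly convex quadratic semidefinite program without equality constraints.

## 6. Conclusion

Nonlinear programs over pointed polyhedral spectral cones can be rewritten exactly as semidefinite programs so that, for small penalty weights, strongly regular local minimizers have nonsingular Jacobians. In this sense, Jacobian nonsingularity at local minimizers over every symmetric cone reduces to the semidefinite case, at linear size. Sums of squares of degree at least four, and sparse cones with overlapping cliques, admit no such reduction. We have not characterized all cones that have a stable lift, and we have not determined the least size of a lift for a general polyhedral spectral cone.
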